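# On the Sharp Threshold for Regularized Softmax Gradient Play in Markov Potential Games

Claude

*Autonomous unpublished manuscript*

## Abstract

An entropy bonus added to the reward is a standard way to regularize policy gradient methods. It yields linear convergence for a single agent and polynomial convergence in static potential games. Whether it works for decentralized agents in Markov potential games (MPGs) has remained open. We show that it does not, and we determine which bonuses do.

Let each agent add $\lambda\sum_a\psi(\pi_i(a|s))$ to its own reward, where $\psi$ is bounded, concave and mildly regular. The long-run average Nash gap of natural gradient play vanishes with $\lambda$ in every MPG *if and only if* $\psi'(p)/\log(1/p)\to\infty$ as $p\to0$. Shannon entropy lies exactly at this threshold, on the failing side. In one fixed identical interest game, play from the uniform policy eventually keeps a Nash gap of at least $1/20$, however small $\lambda$ and the step size are. Ordinary gradient play fails in the same game for *every* such bonus. Above the threshold we prove finite time rates, including one that is polylogarithmic in the number of actions.

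## 1 Introduction

Teams of robots, routers and other autonomous devices often learn without a coordinator, each member running a single-agent reinforcement learning algorithm. Such algorithms are usually regularized, often by paying the learner a small bonus for the entropy of its policy [14, 15]. For one agent this is well understood. Softmax policy gradient and natural policy gradient converge linearly, and a bonus of weight $\lambda$ costs only $O(\lambda)$ in performance [2, 3]. One would hope that a small bonus is equally harmless when several cooperating agents use it.

Markov potential games (MPGs), which include all identical interest stochastic games, are the natural place to test this hope. Methods with a projection step find approximate Nash equilibria (NEs) of MPGs in polynomially many iterations [6, 7, 9, 18]. Unregularized natural gradient play converges when stationary policies are isolated [1, 8]. Its rates in [1, 10] involve trajectory dependent constants, and exponential lower bounds hold already in static potential games [11].

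Zhang, Mei, Dai, Schuurmans and Li [1] obtained polynomial rates under the softmax parameterization by adding a log-barrier with equal weight on all states. They chose it for technical reasons, observing that it repels the boundary of the simplex more strongly than entropy. They asked whether entropy, or other regularizers, can do as well. Cen, Chen and Chi [4] then proved an $\widetilde O(\epsilon^{-4})$ rate for entropy-regularized natural gradient play in *static* potential games, and asked for an extension to MPGs. Sun et al. [5] proved linear convergence in static games at high temperature and also left the Markov case open. Convergent maximum entropy methods for cooperative Markov games, such as [17], share the entropy of the whole team and coordinate their updates.

The Markov case has a new difficulty. An agent can increase its own future entropy by steering the state toward places where its teammates have little freedom, so individual bonuses destroy the potential. The damage is only of order $\lambda$, and the theory of near-potential games [13] suggests that it should disappear as $\lambda\to0$. We show that it need not.

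| Regularization | Gradient play | Natural gradient play |
|---|---|---|
| Log-barrier, equal weight on all states | $O(\epsilon^{-2})$ [1] | $O(\epsilon^{-2})$ [1] |
| Entropy, equal weight on all states | not studied here | $\boldsymbol{\widetilde O(\epsilon^{-4})}$ |
| Reward bonus: entropy or weaker | **fails** | **fails** |
| Reward bonus: steeper than entropy | **fails** | **succeeds** |
| Reward bonus: Tsallis, close to entropy | **fails** | $\boldsymbol{\widetilde O(\epsilon^{-4})}$ |
| Reward bonus: Tsallis, $\beta>1/2$ | **fails** | $\boldsymbol{O(\epsilon^{-2})}$, best iterate |

*Table 1: Iterations needed for Nash gap $\epsilon$ in MPGs, with new results in bold. "Fails" and "succeeds" refer to Definition 3. Both $\widetilde O(\epsilon^{-4})$ bounds are polylogarithmic in the number of actions.*

**Our contribution:** We classify all admissible reward bonuses (Definition 2) for both algorithms. Natural gradient play succeeds in every MPG exactly when the bonus is strictly steeper than entropy at the boundary, and gradient play never does (Theorem 7). For the entropy regularization used in [2, 3], this answers the questions of [1, 4] negatively. The failure is a constant Nash gap at all late iterations, so averaging the gap, lowering the temperature and shrinking the step size do not help. We also give two repairs with finite time rates: a slightly steeper bonus (Theorem 3), and entropy weighted as in [1] (Proposition 8).

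## 2 Problem settings

A stochastic game has $n$ agents, a finite state space $\mathcal S$, finite action sets $\mathcal A_i$, a transition kernel $P$, rewards $r_i(s,a)\in[0,1]$, a discount factor $\gamma<1$ and an initial distribution $\rho$. Agents act independently with softmax policies $\pi_i(a_i|s)\propto\exp\theta_{i,s,a_i}$.

Let $J_i$, $V_i$ and $Q_i$ be the total discounted reward, value function and $Q$-function of agent $i$. Let $\overline Q_i(s,a_i)$ be the average of $Q_i$ over the other agents' actions, and $\overline A_i=\overline Q_i-V_i$. Write $d_\theta(s)=(1-\gamma)\sum_t\gamma^t\Pr(s(t)=s)$ and
$$\texttt{NE-gap}(\theta)=\max_i\Big[\sup_{\theta_i'}J_i(\theta_i',\theta_{-i})-J_i(\theta)\Big].$$

**Definition 1** (MPG [1]). The game is an MPG if there is a function $\phi(s,a)\in[\phi_{\min},\phi_{\max}]$ with the following property. From every initial state, a unilateral change of policy changes the deviator's expected discounted reward and the expected discounted sum of $\phi$ by the same amount. We write $\Phi$ for the latter sum under $\rho$.

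**Assumption 1.** $M:=\sup_\theta\max_s1/d_\theta(s)<\infty$.

Throughout, $B=1/(1-\gamma)$ and $\Lambda=1+\phi_{\max}-\phi_{\min}$.

**Definition 2** (Admissible regularizer). A nonlinear function $\psi\in C[0,1]\cap C^2(0,1]$ is *admissible* if $\psi(0)=0$ and $0\le-p\psi''(p)\le\psi'(p)$ on $(0,1]$. We set
$$h(\pi)=\sum_a\psi(\pi_a),\qquad H=\max_i|\mathcal A_i|\,\psi(1/|\mathcal A_i|),\qquad G(u)=\psi'(e^{-u}).$$

Adding a multiple of $p$ to $\psi$ changes $h$ by a constant and does not affect the dynamics. With this freedom, the usual choices are admissible:

- Shannon entropy: $\psi(p)=2p-p\log p$, with $G(u)=1+u$.
- Tsallis entropy with $0<\beta<1$: $\psi(p)=p^{1-\beta}/(1-\beta)$, with $G(u)=e^{\beta u}$.
- The quadratic regularizer: $\psi(p)=2p-p^2/2$, with $G(u)=2-e^{-u}$.

Each agent adds its own bonus to its own reward:
$$\widetilde J_i(\theta)=\mathbb E\sum_{t\ge0}\gamma^t\big[r_i(s(t),a(t))+\lambda h(\pi_i(\cdot|s(t)))\big].$$
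Let $\widetilde V_i$ be the corresponding value function, and put
$$f_i(s,a_i)=\mathbb E_{a_{-i},s'}\big[r_i(s,a)+\gamma\widetilde V_i(s')\big]+\lambda\psi'(\pi_i(a_i|s)).\tag{1}$$
With step size $\eta$, gradient and natural gradient ascent on the $\widetilde J_i$ take the following forms (see Appendix A).

*Gradient play:*
$$\theta^{(t+1)}_{i,s,a_i}=\theta^{(t)}_{i,s,a_i}+\eta B\,d^{(t)}(s)\,\pi_i^{(t)}(a_i|s)\Big(f_i^{(t)}(s,a_i)-\mathbb E_{\pi_i^{(t)}}f_i^{(t)}(s,\cdot)\Big).\tag{2}$$

*Natural gradient play:*
$$\pi_i^{(t+1)}(a_i|s)\propto\pi_i^{(t)}(a_i|s)\exp\big(\sigma f_i^{(t)}(s,a_i)\big),\qquad\sigma=\eta B.\tag{3}$$

Both always start from the uniform policy. For entropy, (3) is the update of [3], run independently by each agent.

**Definition 3.** An algorithm is *Nash consistent* with $\psi$ if, for every MPG satisfying Assumption 1, some bounded family of step sizes $\eta(\lambda)>0$ gives
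$$\lim_{\lambda\to0}\ \limsup_{T\to\infty}\frac1T\sum_{t<T}\texttt{NE-gap}(\theta^{(t)})=0.$$

This asks for no rate, in either $T$ or $\lambda$.

## 3 Relationship between regularized play and the potential function

Two quantities govern natural gradient play. The first is how unlikely an action can become. Define
$$L=\sup\{u\ge0:\lambda G(u)\le9B\}.$$
In this section and the next we consider an MPG satisfying Assumption 1, and assume
$$n\lambda H\le1,\qquad\eta\le\frac{(1-\gamma)^2}{20n\Lambda}.\tag{4}$$

**Lemma 1** (Proof given in Appendix B). *The iterates of (3) satisfy $\lambda\psi'(\pi_i^{(t)}(a_i|s))\le9B$. In particular, $\pi_i^{(t)}(a_i|s)\ge e^{-L}$.*

The second is how fast the policies can keep moving. Let $\mathcal D^{(t)}_{i,s}$ be the sum of the two Kullback–Leibler divergences between $\pi_i^{(t)}(\cdot|s)$ and $\pi_i^{(t+1)}(\cdot|s)$. Put $\mathcal D^{(t)}=\max_s\sum_i\mathcal D^{(t)}_{i,s}$.

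**Lemma 2** (Proof given in Appendix B). *Over any $T$ consecutive iterations of (3), the average of $\mathcal D^{(t)}$ is at most $\sigma^2\Gamma^2$, where*
$$\Gamma^2=M\Big(\frac{4\Lambda}{\sigma T}+n^3\lambda^2H^2B^2\Big).$$

**Remark 1 (Two time scales).** The second term of $\Gamma^2$ comes from the teammates' bonuses, which each agent ignores. In the time variable $\sigma t$, it permits a perpetual drift at speed $O(\lambda)$. An action that becomes profitable needs time of order $L$ to recover its probability, and meanwhile the other agents can move by about $\lambda L$. For entropy $L\asymp1/\lambda$, so the opportunity may be gone before the agent responds. For any steeper regularizer $\lambda L\to0$. The next two sections make both halves of this heuristic rigorous.

## 4 Natural gradient play with regularizers steeper than entropy

**Theorem 3** (Proof given in Appendix C). *Under Assumption 1 and (4), natural gradient play with any admissible $\psi$ satisfies, for every $T\ge1$,*
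$$\frac1T\sum_{t<T}\texttt{NE-gap}(\theta^{(t)})\le\lambda HB^2+7B^2\sqrt L\,(nM)^{1/4}\Big(\frac{4\Lambda}{\sigma T}+n^3\lambda^2H^2B^2\Big)^{1/4}.$$

As $T\to\infty$ the bound tends to
$$\lambda HB^2+7nB^{5/2}M^{1/4}\sqrt{H\lambda L}.\tag{5}$$

A small change to entropy suffices to make (5) vanish. Let $A=\max\{e^2,\max_i|\mathcal A_i|\}$ and take the Tsallis entropy with $\beta=1/\log A$. Then $H\le2e$ and $L=\log A\cdot\log(9B/\lambda)$. Substitution gives the following.

**Corollary 4.** *Use this regularizer, the largest step size allowed by (4), and a suitable $\lambda=\widetilde\Theta(\epsilon^2(1-\gamma)^5/(n^2\sqrt M))$, where $0<\epsilon\le1$. The average NE-gap is at most $\epsilon$ for all $T\ge T_0$, with*
$$T_0=\widetilde O\Big(\frac{n^2\Lambda^2M}{(1-\gamma)^9\epsilon^4}\Big).$$
*The number of actions enters only through logarithmic factors.*

This matches, in MPGs, the dependence on $\epsilon$ that [4] obtained in static games. Steeper bonuses recover the exponent of the log-barrier, with polynomial dependence on the number of actions.

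**Theorem 5** (Proof given in Appendix C). *Take the Tsallis entropy with $1/2<\beta<1$. Under Assumption 1 and (4), if $T\ge4\Lambda/(\sigma n^3\lambda^2H^2B^2)$, then natural gradient play satisfies*
$$\min_{t<T}\texttt{NE-gap}(\theta^{(t)})\le\lambda\Big[HB^2+B\big(4Mn^3H^2B^2\big)^{\beta/(2\beta-1)}\Big].$$

**Remark 2 (Proof sketch and novelty).** Lemma 1 follows the idea of the probability lower bound in [1]. Measuring ascent by the symmetrized divergence follows [4]. Both papers rely on an exact regularized potential, which is unavailable here. Theorem 3 instead uses the fact that a large advantage persists while the policies move slowly. If it persisted too long, it would raise a log-probability from at least $-L$ to above zero.

## 5 Entropy regularization and the threshold

**Theorem 6** (Proof given in Appendix D). *There is an identical interest game with 11 agents, 11 states and at most five actions per agent, satisfying Assumption 1, with the following property. Fix an admissible $\psi$, any $\gamma$ sufficiently close to $1$ (depending on $\psi$), and any $\bar\eta>0$. There is a constant $C$ such that*
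$$\texttt{NE-gap}(\theta^{(t)})\ge\frac1{20}\qquad\text{for all }0<\eta\le\bar\eta\text{ and all }t\ge\frac C{\eta\lambda}$$
*in each of these cases:*

*(a) natural gradient play and all sufficiently small $\lambda>0$, if $\limsup_{u\to\infty}G(u)/u<\infty$;*

*(b) natural gradient play and a sequence $\lambda\to0$, if $\liminf_{u\to\infty}G(u)/u<\infty$;*

*(c) gradient play and all sufficiently small $\lambda>0$, for every admissible $\psi$.*

Case (a) contains Shannon entropy. Since $|\widetilde J_i-J_i|\le\lambda HB$, the iterates do not approach equilibria of the regularized game either. We now obtain our main result.

**Theorem 7** (Sharp threshold). *Let $\psi$ be admissible. Natural gradient play is Nash consistent with $\psi$ if and only if*
$$\lim_{p\to0}\frac{\psi'(p)}{\log(1/p)}=\infty.$$
*Gradient play is not Nash consistent with any admissible $\psi$.*

*Proof.* The condition says that $G(u)/u\to\infty$. If it holds, then $L$ is finite, $L\to\infty$ as $\lambda\to0$, and $\lambda L=9BL/G(L)\to0$. So (5) tends to zero. The remaining claims are parts (b) and (c) of Theorem 6. ∎

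**Discussion on the cause of the failure:** Entropy succeeds once the potential is restored. Following the weighting in [1], let agent $i$ maximize $J_i+\lambda\sum_sh(\pi_i(\cdot|s))$. Its natural gradient update is (3) with
$$f_i(s,a_i)=\overline Q_i(s,a_i)+\frac{(1-\gamma)\lambda}{d(s)}\,\psi'(\pi_i(a_i|s)).\tag{6}$$
Unlike (1), this requires the visitation probabilities. The argument of [4] extends to it.

**Proposition 8** (Proof given in Appendix E). *Let $\psi$ be Shannon entropy, $(1-\gamma)\lambda MH\le1$ and $\eta=(1-\gamma)^3/(20n\Lambda M)$. In every MPG satisfying Assumption 1, the update (3) with (6) gives*
$$\frac1T\sum_{t<T}\texttt{NE-gap}(\theta^{(t)})\le\lambda MH+\frac{4B^2}{\eta\lambda\sqrt T}.$$

## 6 The counterexample

**Agents and states.** There are ten *drivers* $(j,k)$, in two groups $j\in\{1,2\}$ with $k\in\mathbb Z_5$. They choose $a_{jk}\in\{\pm1\}$. The last agent, the *bettor*, chooses $b\in\{0,\pm e_1,\pm e_2\}\subset\mathbb R^2$. We call $b\ne0$ a *bet*. There is a state $s_0$ with $\rho(s_0)=1/2$, and there are ten absorbing states $s_{jk}$ with $\rho(s_{jk})=1/20$.

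**Common reward.** At $s_{jk}$ the reward is $\mathbf 1\{a_{jk}=1\}$. At $s_0$ it is $3/4$ if $b=0$, and otherwise
$$\frac{1+\langle b,\chi(a)\rangle}2,\qquad\chi_j(a)=\frac15\sum_ka_{jk}\,a_{j,k+1}\,a_{j,k+2}.$$

**Transitions.** Let $c_0\in(0,1/2]$ and $\xi\in(0,1/100]$ be the absolute constants fixed in Appendix D.2. For $x\in\mathbb R^2$ put $x^*=(\xi,0)$, $y=x-x^*$, $y^\perp=(-y_2,y_1)$, and
$$F(x)=y^\perp+\frac{w(x)}{100}\,y,\qquad w(x)=(1-x_1^2)(1-x_2^2)-c_0.$$
Each $F_j$ has degree at most three in each variable. Obtain $\widehat F_{jk}(a)$ by expanding $F_j$ into monomials and replacing each power $x_l^m$ by $a_{l,k+1}\cdots a_{l,k+m}$. With $W_{jk}=a_{jk}\widehat F_{jk}$, set
$$P(s_{jk}\mid s_0,a)=\frac1{10}-\frac{W_{jk}-W_{j,k+1}}{40}.\tag{7}$$
The absolute values of the coefficients of $F_j$ sum to at most $2$, so these numbers are nonnegative. They sum to one by telescoping. Assumption 1 holds because $\rho$ has full support.

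**Remark 3 (Proof sketch and novelty).** Along the trajectory, all absorbing states have the same true value. Driver $(j,k)$ nevertheless avoids $s_{jk}$, where it must act almost deterministically and so loses its bonus. Through (7), this preference drives the two groups around a cycle at speed proportional to $\lambda$. At every point of the cycle some bet beats the sure reward by a constant. Each bet loses on average over a turn, however, so its probability never recovers.

Anagnostides et al. [12] used dormant coordinates with positive instantaneous and negative cumulative gradient to defeat follow the regularized leader. Their oscillation needs a non-analytic objective, and they prove that the Euclidean dynamics converge in finite potential games. Here the game is finite and the regularizer itself sustains the oscillation. That entropy bonuses can redirect a single agent was shown in [16]. Our energy function is of the kind familiar from zero-sum learning dynamics [19].

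## 7 Discussions and conclusions

We have characterized the admissible reward bonuses under which decentralized softmax learning approaches Nash equilibria in all MPGs. The boundary repulsion that motivated the log-barrier in [1] turns out to be the deciding property, and entropy just fails to supply enough of it. Natural gradient preconditioning also matters qualitatively: with a Tsallis bonus it turns failure into polynomial convergence.

The results have several limitations. We assume exact gradients and tabular policies. The counterexample uses exact symmetries and unoptimized constants, so it does not describe generic games. It concerns late and average iterates, and does not exclude a good early iterate. We do not treat unbounded bonuses, or bonuses applied to the actor but omitted from the critic. The optimal rates above the threshold remain open.

## A Derivation of the updates and useful facts

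Admissibility gives $0\le h\le H$ and $0\le G'\le G$. It also gives that $p\psi'(p)$ is nondecreasing and at most $\psi(p)$. In particular, $\sum_a\pi_a\psi'(\pi_a)\le H$.

We use four facts from [1].

- **(F1)** $\texttt{NE-gap}\le B\alpha$, where $\alpha=\max_{i,s,a_i}\overline A_i(s,a_i)\in[0,B]$.
- **(F2)** If $\max_s\sum_i\|\pi_i'(\cdot|s)-\pi_i(\cdot|s)\|_1\le\nu$, then $Q_i$ and $V_i$ change by at most $B^2\nu$, and $\|d'-d\|_1\le B\nu$. Consequently $\overline A_i$ changes by at most $3B^2\nu$.
- **(F3)** If $\sum_{a_i}g(s,a_i)=0$ for all $s$, the pseudoinverse of agent $i$'s Fisher matrix sends $g$ to $g(s,a_i)/(d(s)\pi_i(a_i|s))$, up to a function of $s$.
- **(F4)** In an MPG, $\nabla_{\theta_i}J_i=\nabla_{\theta_i}\Phi$. Under Assumption 1, agent $i$'s averaged $Q$-functions for $r_i$ and for $\phi$ therefore differ by a function of $s$.

Consider a stage reward $c(s,a)+b^\pi(s)$ with value $V^\pi$, and put $Q^\pi=c+\gamma PV^\pi$. Subtracting the Bellman equations of two policies gives
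$$V^{\pi'}(\rho)-V^\pi(\rho)=B\sum_sd'(s)\Big[\sum_a(\pi'-\pi)(a|s)\,Q^\pi(s,a)+b^{\pi'}(s)-b^\pi(s)\Big].\tag{8}$$
Differentiating at $\pi'=\pi$ gives (2). Then (F3) gives (3), and (6) follows in the same way.

For the update (3), fix $i,s,t$ and drop these indices. Write $\pi^+$ for the next policy, $\Delta=\pi^+-\pi$, $u(a)=-\log\pi(a)$ and $Z=\mathbb E_\pi e^{\sigma f}$. Then
$$u^+(a)-u(a)=\log Z-\sigma f(a)=\mathrm{KL}(\pi\|\pi^+)-\sigma\big(f(a)-\mathbb E_\pi f\big).\tag{9}$$
By (9) and Pinsker's inequality,
$$\|\Delta\|_1^2\le\mathcal D_{i,s}=\sum_a|\Delta(a)|\,|u^+(a)-u(a)|=\sigma\langle\Delta,f\rangle.\tag{10}$$
So (F2) applies to consecutive iterates with $\nu=\sqrt{n\mathcal D^{(t)}}$.

## B Proof of Lemma 1 and Lemma 2

*Proof of Lemma 1.* At the uniform policy, $\lambda\psi'(1/|\mathcal A_i|)\le\lambda H\le1$. Suppose the bound holds at time $t$. The first term of (1) lies in $[0,2B]$, so
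$$0\le f\le11B,\qquad\mathbb E_\pi f\le3B.$$
Since $\sigma\le1/(20B)$ and $e^x\le1+2x$ on $[0,1]$, we get $0\le\log Z\le6\sigma B\le0.3$.

If $\lambda G(u(a))\ge6B$, then (9) gives $u^+(a)\le u(a)$. Otherwise $G'\le G$ gives $\lambda G(u^+(a))\le6Be^{0.3}\le9B$. ∎

*Proof of Lemma 2.* Shift $\phi$ so that $\phi_{\min}=0$. Let $\Psi$ and $Q^\Psi$ be the total value and $Q$-function of the stage reward $\phi+\lambda\sum_jh(\pi_j(\cdot|s))$. Both lie in $[0,\Lambda B]$. We bound the bracket in (8) at a fixed state.

Changing the agents' policies one at a time gives
$$\sum_a(\pi^+-\pi)(a)\,Q^\Psi(s,a)\ge\sum_i\langle\Delta_i,\overline Q^\Psi_i\rangle-\Lambda B\sum_{j<i}\|\Delta_i\|_1\|\Delta_j\|_1.$$
By (10), the subtracted term is at most $\frac12n\Lambda B\sum_i\mathcal D_{i,s}$.

Lemma 1 and $G'\le G$ give $\lambda|G(u^+)-G(u)|\le9B|u^+-u|$. Concavity and (10) then yield
$$\lambda h(\pi_i^+)-\lambda h(\pi_i)\ge\lambda\langle\Delta_i,\psi'(\pi_i^+)\rangle\ge\lambda\langle\Delta_i,\psi'(\pi_i)\rangle-9B\,\mathcal D_{i,s}.$$

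By (F4), $\overline Q_i^\Psi+\lambda\psi'(\pi_i)=f_i+\zeta_i$ up to a constant. Here $\zeta_i(a_i)$ is the discounted future bonus of the other agents, which lies in $[0,\bar\zeta]$ with $\bar\zeta=n\lambda HB$. Hence
$$|\langle\Delta_i,\zeta_i\rangle|\le\frac{\bar\zeta}2\sqrt{\mathcal D_{i,s}}\le\frac{\mathcal D_{i,s}}{4\sigma}+\frac{\sigma\bar\zeta^2}4.$$

Finally, $\langle\Delta_i,f_i\rangle=\mathcal D_{i,s}/\sigma$, and (4) gives $9B+n\Lambda B/2\le1/(2\sigma)$. The bracket is therefore at least $\sum_i\mathcal D_{i,s}/(4\sigma)-n\sigma\bar\zeta^2/4$, and
$$\Psi^{(t+1)}-\Psi^{(t)}\ge B\Big(\frac{\mathcal D^{(t)}}{4\sigma M}-\frac{n\sigma\bar\zeta^2}4\Big).$$
Sum over the $T$ iterations and use $0\le\Psi\le\Lambda B$. ∎

## C Proof of Theorem 3 and Theorem 5

The first term of (1) exceeds $\overline Q_i$ by an amount in $[0,\gamma\lambda HB]$. Also $\mathbb E_\pi\psi'(\pi)\le H$ and $\gamma B+1=B$. Therefore
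$$f(a)-\mathbb E_\pi f\ge\overline A_i(s,a)-\lambda HB+\lambda\psi'(\pi(a)).\tag{11}$$

*Proof of Theorem 3.* We may assume $L<\infty$. Note that $L\ge1$, because $\lambda G(u)\le\lambda G(0)e^u\le e^u$. If $\Gamma\ge1$ the claim follows from (F1), so assume $\Gamma<1$.

By (10) and $0\le f\le11B$,
$$\mathrm{KL}(\pi\|\pi^+)\le\mathcal D_{i,s}\le6\sigma B\sqrt{\mathcal D^{(t)}}.$$
Let $(i,s,a)$ attain the maximal advantage $\alpha_t$ at time $t$, and let $N\ge1$. Sum (9) over $N$ steps, using (11) and $0\le u\le L$:
$$\sum_{l<N}\overline A_i^{(t+l)}(s,a)\le\frac L\sigma+N\lambda HB+6B\sum_{l<N}\sqrt{\mathcal D^{(t+l)}}.$$
By (F2), each term on the left is at least $\alpha_t-3B^2\sum_{l<N}\sqrt{n\mathcal D^{(t+l)}}$. Hence
$$\alpha_t\le\frac L{\sigma N}+\lambda HB+9B^2\sqrt n\sum_{l<N}\sqrt{\mathcal D^{(t+l)}}.$$
Average over $t<T$, applying Cauchy–Schwarz and Lemma 2 for each $l$:
$$\frac1T\sum_{t<T}\alpha_t\le\lambda HB+\frac L{\sigma N}+9B^2\sqrt n\,\Gamma\sigma N.$$
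Take $N=\big\lceil\sigma^{-1}\big(L/(9B^2\sqrt n\,\Gamma)\big)^{1/2}\big\rceil$. The last two terms sum to at most
$$6B(L\sqrt n\,\Gamma)^{1/2}+9B^2\sqrt n\,\Gamma\sigma\le7B(L\sqrt n\,\Gamma)^{1/2},$$
where we used (4) and $\Gamma<1\le L$. Now apply (F1). ∎

*Proof of Theorem 5.* Since $f\ge0$ and $Z\le2$,
$$\mathcal D_{i,s}=\sigma\,\mathrm{Cov}_\pi(e^{\sigma f},f)/Z\ge\sigma^2\,\mathrm{Var}_\pi(f)/2.$$
By Lemma 2 and the choice of $T$, at some $t<T$ all these variances are at most $2\Gamma^2\le4Mn^3H^2B^2\lambda^2$.

Put $\alpha'=\alpha_t-\lambda HB$. If $\alpha'\le0$, we are done by (F1). Otherwise let $p$ be the probability of an action attaining $\alpha_t$. Use (11) and the inequality $x+y\ge x^{1-\vartheta}y^\vartheta$ with $\vartheta=1/(2\beta)$:
$$\mathrm{Var}_\pi(f)\ge p\,(\alpha'+\lambda p^{-\beta})^2\ge(\alpha')^{2-1/\beta}\lambda^{1/\beta}.$$
Thus $(\alpha'/\lambda)^{2-1/\beta}\le4Mn^3H^2B^2$, and (F1) finishes the proof. ∎

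## D Proof of Theorem 6

We treat both algorithms together. In this appendix, $\sigma=\eta B$ for natural gradient play and $\sigma=\eta Bd(s_0)=\eta/2$ for gradient play. Put
$$h_0=2\psi(1/2)-\psi(1),\qquad K=\frac{\gamma Bh_0}{20},\qquad\mu=K\lambda,\qquad\kappa=\mu\sigma,\qquad\tau_t=\kappa t.$$
We have $h_0>0$ because $\psi$ is concave and nonlinear. So $K\to\infty$ as $\gamma\to1$.

The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\lambda\to0$ with $\psi,\gamma,\bar\eta$ fixed. They are uniform in $t$ and in $\eta\le\bar\eta$. We take $\lambda$ sufficiently small throughout, and $|\cdot|$ is the Euclidean norm.

### D.1 The reduced dynamics

The following symmetries hold initially:

- The five drivers of group $j$ have the same mean action $x_j$ at $s_0$.
- All ten drivers have the same policy $\varpi$ at their own absorbing states.
- At $s_{jk}$, every agent other than $(j,k)$ is uniform.

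Under these symmetries $\mathbb EW_{jk}=x_jF_j(x)$ for all $k$. So each transition in (7) has expected probability $1/10$, and $d(s_{jk})=(1+\gamma)/20$. The game is also invariant under the shift $k\mapsto k+1$. Both updates therefore preserve the symmetries.

**A bound on natural gradient steps.** Consider an agent with at most five actions whose values, meaning the first term of (1), differ by at most $1$. Suppose $a_0$ has been a most likely action at all times so far. Let $v\ge0$ be its logit minus that of another action.

The gap $v$ increases by at most $\sigma$ per step, and only when $\lambda G(v)\le1+\lambda G(\log5)\le2$. Hence $\lambda G(v)\le2e^\sigma$ throughout. The other action has $u\le v+\log5$, so
$$|v^+-v|\le\sigma(1+10e^\sigma)=O(1).\tag{12}$$

**The absorbing states.** The logit gap $v$ between the actions $+1$ and $-1$ in $\varpi$ changes by a positive multiple of $1-\lambda(\psi'(\varpi_-)-\psi'(\varpi_+))$. The multiplier is $\sigma$ for (3) and $2\eta Bd(s_{jk})\varpi_+\varpi_-$ for (2).

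On any fixed interval $[0,\bar v]$, the gap thus increases by at least a constant times $\eta$ per step. A single step decreases it by at most $O(1)$. This follows from (12) for (3), and from $p\psi'(p)\le\psi(1)$ for (2). So $v$ permanently exceeds any prescribed level after $O(1/\eta)$ steps.

Define
$$g_t=\frac{2\psi(1/2)-h(\varpi^{(t)})}{h_0}\in[0,1].$$
For any fixed $\delta>0$ we obtain a time $t_0$ with
$$\tau_{t_0}=o(1),\qquad g_t\ge1-\delta/8\quad\text{for all }t\ge t_0.\tag{13}$$

**The drivers at $s_0$.** Driver $(j,k)$ has the same regularized value at all absorbing states except $s_{jk}$, where it is lower by $\lambda Bh_0g_t$. The term $W_{j,k+1}$ does not involve $a_{jk}$, and $\mathbb E[W_{jk}\mid a_{jk}]=a_{jk}F_j(x)$.

Write $\pi_b$ for the bettor's policy at $s_0$. The driver then has $f(+1)-f(-1)=\mu\widetilde F_j$, where
$$\widetilde F_j=g_tF_j(x)+\frac{3x_j^2}{5\mu}(\pi_{e_j}-\pi_{-e_j})+\frac1K\Big[\psi'\Big(\frac{1+x_j}2\Big)-\psi'\Big(\frac{1-x_j}2\Big)\Big].\tag{14}$$
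With $x_j=\tanh z_j$, the update is $z_j^+=z_j+\kappa\,m(z_j)\widetilde F_j$. Here $m=1/2$ for (3) and $m(z)=1/(4\cosh^2z)$ for (2).

Let $q_j=\int_0^{z_j}dz/m(z)$. Then $x_j=X(q_j)$ for a smooth odd bijection $X:\mathbb R\to(-1,1)$ with $0<X'\le1/2$. Since $|(\log m)'|\le2$,
$$q_j^+-q_j=\kappa\widetilde F_j\,(1+O(\kappa))\qquad\text{whenever }|\widetilde F_j|\le4.\tag{15}$$

**The bettor at $s_0$.** Its action does not affect transitions. Relative to $b=0$, a bet earns $R_b=\frac12\langle b,x\rangle^3-\frac14$. Set $R_0=0$. The inequality $s^3\le(3s+1)/4$ on $[-1,1]$ gives, for bets,
$$R_b\le\tfrac38\langle b,x\rangle-\tfrac18.\tag{16}$$
Let $v_b=\log(\pi_0/\pi_b)$ and $p=\max_{b\ne0}e^{-v_b}$. Every bet has $\pi_b\le p$. If $p\le1$, then $\pi_0\ge1/5$ and $\max_{b\ne0}\pi_b\ge p/5$.

### D.2 Choice of constants

Define $q^*$ by $X(q_j^*)=x_j^*$, and let
$$E(q)=\sum_{j=1}^2\int_{q_j^*}^{q_j}(X(r)-x_j^*)\,dr.$$
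Then $\nabla E=y$ and $0\prec\nabla^2E\preceq I/2$. The sublevel sets of $E$ are compact, uniformly in $\xi\in[0,1/100]$. We can therefore choose absolute constants $E_1$, $c_0$, $E_2$ and $C_0\ge1$, in this order, such that for both algorithms and all such $\xi$:

1. $E<E_1$ whenever $\|x\|_\infty\le0.9$.
2. $w(x)\ge c_0$ whenever $E\le E_1+1$.
3. $E_2>E_1+1$, and $w(x)\le-c_0/2$ whenever $E\ge E_2$.
4. On $\Omega=\{E\le E_2+1\}$, we have $|q|\le C_0$ and $|y|^2/C_0\le E\le C_0|y|^2$.

Set
$$\delta=\frac{c_0}{400},\qquad\tau_*=\frac{10^9C_0}\delta,\qquad\xi=e^{-2\tau_*}.$$
This fixes the rewards and transitions independently of $\psi$. We use this $\delta$ in (13).

On $\Omega$ the bracket in (14) has absolute value at most $C_\psi|x_j|$ for some constant $C_\psi$. Take $\gamma$ close enough to $1$ that $C_\psi/K\le\delta/(12C_0)$.

For natural gradient play we also require
$$\lambda G(\tau_*/\mu)\le1/20.\tag{17}$$
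With $U=\tau_*/(K\lambda)$, this reads $G(U)/U\le K/(20\tau_*)$. For $K$ large enough it holds for all small $\lambda$ in case (a), and along a sequence $\lambda\to0$ in case (b).

### D.3 The invariant

Subscripts $t$ now denote time. We prove by induction that:

- **(H1)** $p_t\le1$ and $p_t\min(\tau_t,\tau_*)\le500\mu$.
- **(H2)** $|x_t|\le\xi(e^{\tau_t}-1)$ if $\tau_t\le\tau_*$.
- **(H3)** $E(0)/2\le E(q_t)\le E_2+1$ if $t\ge t_0$.

All three hold at $t=0$. In the next two lemmas we assume them for all $t\le T$. Note that (H2) implies
$$|x_t|\le\tau_te^{-\tau_*}\le1/5\quad\text{and}\quad R_{b,t}\le-1/5\qquad(\tau_t\le\tau_*,\ b\ne0).\tag{18}$$
In particular, $q_t\in\Omega$ for all $t\le T$.

**Lemma 9** (The drivers oscillate). *(H2) and (H3) hold at time $T+1$. Moreover, for every bet $b$ and all $0\le t'\le t''\le T+1$,*
$$\kappa\sum_{t'\le t<t''}R_{b,t}\le C_0-\frac{\tau_{t''}-\tau_{t'}}{10}.\tag{19}$$

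*Proof.* Let $t\le T$. By (H1), (18) and $|x|\le2$, the middle term of (14), viewed as a vector, has norm at most $1000|x_t|/\tau_*$. With the choice of $K$, this gives
$$|\widetilde F_t-g_tF(x_t)|\le\frac{\delta}{6C_0}|x_t|.\tag{20}$$
Hence $|\widetilde F_t|\le\frac32(|x_t|+\xi)$. By (15) and $X'\le1/2$, we get $|x_{t+1}-x_t|\le\kappa(|x_t|+\xi)$, which propagates (H2). Since $\tau_{t_0}=o(1)$, it also gives $x_{t_0}=o(1)$, and thus (H3) if $T+1=t_0$.

Now let $t_0\le t\le T$. By (H3) and property 4,
$$C_0|y_t|^2\ge E(0)/2\ge\xi^2/(2C_0).$$
So $|x_t|\le|y_t|+\xi\le3C_0|y_t|$. Combining (13), (15) and (20) gives
$$q_{t+1}=q_t+\kappa\big(F(x_t)+\varepsilon_t\big),\qquad|\varepsilon_t|\le\delta|y_t|.\tag{21}$$
We have $\langle y,F\rangle=w|y|^2/100$. The second-order Taylor remainder of $E$ along this step lies in $[0,\kappa^2|y_t|^2]$. For $\kappa\le\delta$, properties 2–4 therefore give
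$$\begin{aligned}E(q_{t+1})&\ge(1+3\delta\kappa/C_0)\,E(q_t)&&\text{if }E(q_t)\le E_1+1,\\E(q_{t+1})&\le E(q_t)&&\text{if }E(q_t)\ge E_2.\end{aligned}\tag{22}$$
Each step changes $E$ by at most $1$, so (H3) propagates.

For $t'\ge t_0$, sum (21) and solve for $\kappa\sum y_t^\perp$. Using $|q|\le C_0$, $|y|\le2$, $|w|\le1$ and $x=y+x^*$, we obtain
$$\Big|\kappa\sum_{t'\le t<t''}x_t\Big|\le2C_0+\frac{\tau_{t''}-\tau_{t'}}{20}.$$
Now (16) gives (19). Terms with $t<t_0$ are covered by (18). ∎

**Lemma 10** (The bets stay unlikely). *(H1) holds at time $T+1$.*

*Proof for natural gradient play.* Fix a bet $b$ and put $Y_t=\mu v_{b,t}$. If $t\le T$ and $Y_t\le\tau_*/2$, then $-\log\pi_b\le v_b+\log5\le\tau_*/\mu$. By (17),
$$Y_{t+1}\ge Y_t-\kappa(R_{b,t}+1/20).\tag{23}$$

Suppose first that $Y_t\le\tau_*/2$ for all $t\le T$. Sum (23), using (18) while $\tau_t\le\tau_*$ and (19) afterwards. This gives $Y_{T+1}\ge\frac3{20}\tau_{T+1}$ if $\tau_T\le\tau_*$, and $Y_{T+1}\ge\frac3{20}\tau_*-C_0$ otherwise.

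In the remaining case, let $t'\le T$ be the last time with $Y_{t'}>\tau_*/2$. By (12), $Y_{t'+1}\ge\tau_*/2-O(\mu)$. Then (23) and (19) give $Y_{T+1}\ge\tau_*/2-O(\mu)-C_0$.

In all cases $Y_{T+1}\ge\min(\tau_{T+1},\tau_*)/10$. Since $e^{-v}\le\min(1,1/v)$ for $v>0$, (H1) follows.

*Proof for gradient play.* Let $A_c=f(c)-\mathbb E_\pi f$ for the bettor at $s_0$, and let $\bar R=\sum_c\pi_cR_c$. Because $\sum_c\pi_cA_c=0$, the update (2) gives
$$v_b^+-v_b=-\sigma\Big(\pi_bA_b+\sum_{c\ne0}\pi_cA_c\Big).\tag{24}$$

Put $p_*=250\mu/\tau_*$ and $\bar p=\max(p,p_*/2)$. Since $p_*$ is a fixed multiple of $\lambda$ and $p\psi'(p)\to0$ as $p\to0$, we have $\lambda\psi'(p_*/2)=o(1)$. Monotonicity of $p\psi'(p)$ and of $\psi'$ then gives $\lambda\pi_c\psi'(\pi_c)=o(\bar p)$ for every bet $c$. Hence
$$\pi_cA_c\le\pi_c(R_c-\bar R)+o(\bar p),\qquad|\pi_cA_c|\le2\bar p,\qquad|v_b^+-v_b|\le10\sigma\bar p.\tag{25}$$
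In particular,
$$p_t\le p_*/2\quad\Longrightarrow\quad p_{t+1}\le p_*.\tag{26}$$

*Early times.* Suppose $\tau_t\le\tau_*$ and $p_t\ge p_*/2$. By (18), every bet satisfies
$$R_c-\bar R\le-\pi_0/4+|x|^3\le-1/25.$$
By (24) and (25), each $v_b$ increases by at least $\sigma p_t(1/125-o(1))\ge\sigma p_t/250$. Thus $1/p_{t+1}\ge1/p_t+\sigma/250$.

Together with (26), this gives
$$p_t\le\max\{p_*,\,(1+\sigma t/250)^{-1}\}$$
up to and including the first time $t_1$ with $\tau_{t_1}>\tau_*$. This implies (H1) at these times, and $p_{t_1}\le p_*$.

*Later times.* Suppose $t'\ge t_1$ and $p_*/2\le p_{t'}\le p_*$. Consider the next $N=\lceil20C_0/\kappa\rceil$ steps. By (25), as long as $p\le2p_*$, each $v_b$ moves in total by at most
$$20\sigma p_*N\le105000\,C_0/\tau_*<1/9000.$$
So $p\le2p_*$ throughout the window. There $\pi_0=1-o(1)$, $\bar R=o(1)$, and $|\pi_{c,t}-\pi_{c,t'}|\le p_*/4000$ for every bet $c$.

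If the window ends by time $T+1$, then (19) gives $\sum_tR_{c,t}\le-N/20$ over it. By (25),
$$\sum_t\pi_{c,t}A_{c,t}\le-\frac{N\pi_{c,t'}}{20}+\frac{Np_*}{3000}.$$
Some bet has $\pi_{c,t'}\ge p_*/10$. By (24), every $v_b$ therefore gains at least $\sigma Np_*(1/200-5/3000)>0$ over the window. Hence $p_{t'+N}\le p_*$.

Starting from $t_1$, concatenate such windows with the single steps (26). This gives $p_t\le2p_*=500\mu/\tau_*$ for all $t_1\le t\le T+1$. ∎

### D.4 Conclusion

By Lemmas 9 and 10, (H1)–(H3) hold at all times, and (22) holds for all $t\ge t_0$. The energy starts from at least $\xi^2/(2C_0)$, reaches $E_1$ within $O(1/\kappa)=O(1/(\eta\lambda))$ steps, and never falls below $E_1$ again. From then on $\|x_t\|_\infty>0.9$, so some bet has
$$R_b\ge0.9^3/2-1/4=0.1145.$$
Once also $\tau_t\ge\tau_*$, (H1) gives $\sum_c\pi_cR_c=o(1)$. By switching to that bet at $s_0$, the bettor gains at least $\rho(s_0)(0.1145-o(1))>1/20$. ∎

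## E Proof of Proposition 8

Put $\bar\lambda=(1-\gamma)\lambda$ and $\Psi=\Phi+\lambda\sum_{i,s}h(\pi_i(\cdot|s))$. Here $\sigma=1/(20n\Lambda MB^2)$.

Apply (8) to $\phi$. By (F2), replacing $d^{(t+1)}$ with $d^{(t)}$ costs at most $n\Lambda B^3\mathcal D^{(t)}$. For entropy, concavity gives $h(\pi^+)-h(\pi)\ge\langle\Delta,\psi'(\pi)\rangle-\mathcal D_{i,s}$. Expanding as in Lemma 2, and using (6), (10) and $\bar\lambda M\le1$, we obtain
$$\Psi^{(t+1)}-\Psi^{(t)}\ge B\Big(\frac1\sigma-\frac{n\Lambda B}2-n\Lambda MB^2-1\Big)\sum_{s,i}d^{(t)}(s)\,\mathcal D^{(t)}_{i,s}\ge\frac{B\,\mathcal D^{(t)}}{2\sigma M}.$$
The uniform policy maximizes $h$, so the total increase of $\Psi$ is at most $\Lambda B$. Hence
$$\sum_t\mathcal D^{(t)}\le2\sigma M\Lambda=\frac1{10nB^2}.$$

Let $Y_t=\max_{i,s,a}\big[\overline A_i^{(t)}(s,a)-\bar\lambda\log\pi_i^{(t)}(a|s)\big]$. Then $Y_t\ge\alpha_t\ge0$ and $Y_0\le2B$. By (6),
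$$f(a)-\mathbb E_\pi f\ge\overline A_i(s,a)+\bar\lambda u(a)-\bar\lambda MH.$$
With (9) and (F2), this gives
$$Y_{t+1}\le(1-\sigma\bar\lambda)Y_t+\sigma\bar\lambda^2MH+4B^2\sqrt{n\mathcal D^{(t)}}.$$
Summing and applying Cauchy–Schwarz yields
$$\sigma\bar\lambda\sum_{t<T}Y_t\le T\sigma\bar\lambda^2MH+4B\sqrt T.$$
Since $\sigma\bar\lambda=\eta\lambda$, the claim follows from (F1). ∎
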